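# Making the Case for Adaptivity in Dynamic Assortment Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For dynamic assortment optimization with time-varying customer types and a general substitutable choice model, the best known constant performance guarantee is $1-1/e \approx 0.6321$. It comes from policies that fix their offers before the selling horizon. Fadin and Topaloglu (2026) show that these policies gain nothing from randomization. We ask whether a polynomial-time policy can obtain a better guarantee by reacting to sales, and we show that it can. Our only computational assumption is that the static assortment problem is solvable. For arbitrary instances, we give a simple policy that earns at least $0.633$ of the optimal total expected revenue. For Poisson arrivals with arbitrary time-varying rates, we give a policy with a guarantee of $0.7$. Neither guarantee is attainable against the choice-based linear program, so we compare our policies directly with the optimal dynamic policy through couplings. We also show that approximating the optimal total expected revenue beyond $1-e^{1-e}\approx 0.8206$ is NP-hard, even when the static problem is easy.

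## 1. Introduction

A retailer with limited inventories sees a sequence of customers, observes the type of each one, and decides which products to show her. The optimal policy solves a dynamic program whose state records every remaining inventory, so the literature works with approximations. The standard one samples assortments from a solution to the choice-based linear program without consulting the inventories. When each product has a single revenue, this policy earns a $1-1/e$ fraction of the optimum. Fadin and Topaloglu (2026) show that any such inventory-agnostic policy can be replaced by a deterministic sequence of assortments. They pick each assortment by solving a static problem with *adjusted revenues*, which discount the revenue of a product by the chance that the other periods would sell it out anyway.

Their work settles the role of randomization within this class of policies, but the class cannot guarantee more than $1-1/e$. No policy at all can guarantee more against the linear program. The question that remains is whether $1-1/e$ limits efficient computation or only these techniques. We show that it limits only the techniques. Adjusted revenues take us past $1-1/e$ once we condition them on the observed sales.

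**Technical Contributions:** We give two policies and a hardness result. The benchmark throughout is the optimal dynamic policy.

*Beating $1-1/e$ on Every Instance.* Our first policy follows a static plan and overrides it whenever another offer has a noticeably larger adjusted revenue. It has a guarantee of $0.633$ for arbitrary inventories, arrival probabilities and substitutable choice models (Theorem 3.1). The idea is that the optimal policy can approach the value of the linear program only by giving extra exposure to products that happen to sell slowly. Its offers therefore certify that profitable overrides exist. To benefit, we must learn which products sell slowly before those opportunities pass. We arrange this by choosing the plan as a solution to a symmetric zero-sum game.

*A Guarantee of $0.7$ under Poisson Arrivals.* When a period is short enough that a sale in it is unlikely, we obtain a guarantee of $0.7$ (Theorem 4.1). We build the policy in layers. Each layer watches the sales of the earlier layers and forecasts their future sales by simulation. Our main technical device is a coupling that queues the sales of the layers and replays them to a copy of the optimal policy. The copy cannot tell that its observations are recycled, yet it spends more effort on the products that our policy has failed to sell. The running time is a polynomial of very large degree, so this result concerns approximability rather than practice.

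*A Limit for All Efficient Policies.* Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy has a constant guarantee above $1-e^{1-e}$ (Theorem 5.1). This holds with one customer type, equal revenues and an easy static problem.

**Related Literature:** Ma et al. (2021), Feng et al. (2024) and Bai et al. (2025) analyze policies guided by linear programs. Brubach et al. (2020) obtain $1-1/e$ for matching with stochastic rewards. The guarantee of sampling from the linear program improves with the smallest inventory, and it already exceeds $0.7$ when every product has two units. Our results concern the constant that holds for all inventories.

Papadimitriou et al. (2021) initiate the approximation of the optimal online policy for stochastic matching. Braverman et al. (2025) obtain $0.678$, and $0.685$ with vertex weights and Bernoulli arrivals. In matching, the seller picks the product that is consumed, so these results do not cover customer choice.

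The closest work is by Dütting et al. (2026), who obtain $1-e^{1-e}$ for matching with identically distributed arrivals. This ratio meets the information-theoretic bound of Chierichetti et al. (2025). Their scheduling theorem allows any fixed down-closed region of service rates, which corresponds to our problem with *stationary* Poisson arrivals. Their analysis, like ours, exploits that a product that survives some exposure has a larger expected threshold for selling. It also uses that an allocation for the whole horizon is a feasible rate at every instant, which fails when arrivals vary over time. We know of no earlier guarantee above $1-1/e$ for general choice models with time-varying arrivals.

We borrow several tools. Hidden thresholds appear in Mehta and Panigrahi (2012). Our first policy is a cautious policy improvement step in the spirit of Kakade and Langford (2002). Our second combines the continuous greedy method of Calinescu et al. (2011), inventory balancing as in Golrezaei et al. (2014), and nested simulation of bounded depth as in Goldberg and Chen (2018). Our reduction builds on Feige (1998).

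**Organization:** Section 2 gives the model. Section 3 treats arbitrary instances, Section 4 treats Poisson arrivals, and Section 5 proves the hardness result.

## 2. Model

We use the model of Fadin and Topaloglu (2026). There are $n$ products, $m$ customer types and $T$ periods. Product $i$ has revenue $r_i\ge 0$ and inventory $c_i\le T$. Independently across periods, the customer in period $t$ has type $j$ with probability $\lambda_{jt}$. A type that never buys represents no arrival. When offered assortment $S$, a customer of type $j$ buys product $i\in S$ with probability $\phi_{ij}(S)$.

We assume substitutability, meaning that $\phi_{ij}(S')\ge \phi_{ij}(S)$ for $i\in S'\subseteq S$. A down-closed constraint on assortments fits this model by giving infeasible assortments zero purchase probabilities. We write $\mathsf{opt}$ for the total expected revenue of the optimal dynamic policy.

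We assume an oracle for the static problem $\max_S\sum_i w_i\,\phi_{ij}(S)$ with $w\ge 0$. Running times are measured in $T$, the size of the data and the number of oracle calls. We treat exponentials and coin flips as exact operations.

Let $\mathcal P_t$ be the polytope of vectors $p$ with $p_i=\sum_j\lambda_{jt}\,\mathbb E\{\phi_{ij}(\mathrm S_j)\}$ for some random assortments $\mathrm S_1,\dots,\mathrm S_m$. We write $|p|=\sum_i p_i$. The next lemma is a form of the sub-assortment sampling result of Feng et al. (2024).

**Lemma 2.1 (Achievable Purchase Probabilities).** *If $0\le p\le p'$ and $p'\in\mathcal P_t$, then $p\in\mathcal P_t$. Moreover, we can implement $p$ in polynomial time while offering only products with $p_i>0$.*

*Proof.* Let $\mathcal P'$ be the polytope of vectors achievable by offering only products with $p_i>0$. Fix $w\in\mathbb R^n$. From the assortments that implement $p'$, drop each product with $p_i=0$ or $w_i\le 0$. By substitutability, we get $p''\in\mathcal P'$ with $\langle w,p''\rangle\ge\langle w,p\rangle$. Thus no hyperplane separates $p$ from $\mathcal P'$, so $p\in\mathcal P'$. By dropping products in the same way, we can use the oracle to optimize any linear function over $\mathcal P'$. The ellipsoid method then decomposes $p$ into vertices (Grötschel et al. 1988). ∎

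From now on, we split each product into its individual *units* and let $i$ index the units. A nonnegative vector over the units belongs to $\mathcal P_t$ if its totals by product do. We attribute the sale of a product to one of its units in proportion to this vector. A policy therefore picks, in each period, a vector $p_t\in\mathcal P_t$ that vanishes on the sold units. At most one unit sells, and it is unit $i$ with probability $p_{it}$. We can still optimize linear functions over $\mathcal P_t$.

Two examples show the barrier at $1-1/e$. Suppose that there are $n$ single-unit products with revenue one and $n/\nu$ periods. In each period, a customer arrives with a small probability $\nu$ and picks a uniformly random offered product. For $n=1$, the linear program has value one, whereas $\mathsf{opt}\to 1-1/e$ as $\nu\to 0$. For large $n$, we have $\mathsf{opt}\ge n-\sqrt n$, whereas Jensen's inequality bounds the revenue of an inventory-agnostic policy by $n(1-e^{-1/(1-\nu)})$.

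## 3. Overriding a Sampling-Based Policy

A *plan* is a sequence $q=(q_1,\dots,q_T)$ with $q_t\in\mathcal P_t$ and $\sum_t q_{it}\le 1$ for every unit. For two plans, define

$$\Gamma(q,p)=\sum_i r_i\Big\{\tfrac58\sum_t (q_{it}-p_{it})+\gamma\sum_{k<t}(q_{ik}\,p_{it}-p_{ik}\,q_{it})\Big\},\qquad \gamma=0.0018.$$

The first term rewards planned revenue, and the second rewards offering a unit before the rival plan does. The function $\Gamma$ is antisymmetric and affine in each argument. By the minimax theorem, there is a plan $q$ such that

$$\Gamma(q,p)\ge 0\quad\text{for every plan } p. \tag{1}$$

We can separate over these constraints by optimizing a linear function over the plans, so the ellipsoid method finds such a $q$ in polynomial time.

Let $h_{it}=\prod_{k>t}(1-q_{ik})$, and let $A_{it}$ indicate that unit $i$ is unsold at the start of period $t$. We use the adjusted revenue $r_i h_{it}A_{it}$. Under the plan, its mean is the adjusted revenue of Fadin and Topaloglu (2026). Setting $\rho=0.01$, we measure the advantage of $p\in\mathcal P_t$ over the plan by

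$$\Delta_t(p)=(1-2\rho)\sum_i r_i\,h_{it}\,A_{it}\,p_i-\sum_i r_i\,(h_{it}+\rho)\,A_{it}\,q_{it}.$$

**Override Policy:** In period $t$, find $g_t\in\mathcal P_t$ that maximizes $\Delta_t$ and vanishes on the sold units. If $\Delta_t(g_t)>0$, then implement $g_t$. Otherwise, implement $q_t$ restricted to the unsold units.

**Theorem 3.1 (Beyond $1-1/e$).** *The override policy runs in polynomial time and earns at least $0.633\,\mathsf{opt}$ on every instance.*

**Proof of Theorem 3.1:** We run our policy and the optimal policy on one probability space and use the decisions of the latter as candidate overrides. Two lemmas bound the cost and the benefit of these overrides for a single unit. Inequality (1) then ties the units together.

*Thresholds and Exposures.* Give each unit an independent threshold $\xi_i$ that is exponential with mean one. When a policy picks $p_t$, the *exposure* of unit $i$ grows at speed $p_{it}$. A no-purchase option, with a new exponential threshold, gains exposure at speed $1-|p_t|$. The period ends when some exposure reaches its threshold, and the customer picks that option. By memorylessness, the choice probabilities are correct, and the length of the period is exponential with mean one, independently of the past of the policy.

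We run both policies with the same $(\xi_i)$ and independent no-purchase thresholds. Let $p_t^*$ and $D_t$ be the decision and the period length under the optimal policy. Then $\bar p_t=\mathbb E\{p_t^*\}$ defines a plan. The variables $A_{it}$ continue to refer to our policy, and $J_t$ indicates that it overrides in period $t$. Dropping the index of a fixed unit, define

$$u_t=\sum_{k\le t}q_k,\qquad x=u_T,\qquad y=\sum_t\bar p_t,\qquad V=\sum_t u_t\,\bar p_t,\qquad s=e^{-x}-h_0,$$

$$\mathsf{In}=\sum_t\mathbb E\{J_tA_t\,h_t\,g_t\},\qquad \mathsf{Out}=\sum_t\mathbb E\{J_tA_t\,q_t\}.$$

We have $x,y\in[0,1]$ and $\mathsf{opt}=\sum_i r_iy_i$. Since $1-x\le h_0\le e^{-x}$, we also have $0\le s\le x^2/2$.

The expected decrease from $A_th_{t-1}$ to $A_{t+1}h_t$ is $\mathbb E\{J_tA_th_t(g_t-q_t)\}$. Adding over the periods and units, the revenue of our policy is

$$\mathsf{rev}=\sum_i r_i\big(1-e^{-x_i}+s_i+2\rho\,\mathsf{In}_i+\rho\,\mathsf{Out}_i\big)+\sum_t\mathbb E\{\Delta_t(g_t)^+\}. \tag{2}$$

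Because $g_t$ maximizes $\Delta_t$, we have

$$\Delta_t(g_t)^+\ge\min\{1,\rho D_t\}\,\Delta_t(p_t^*)\ge\rho D_t\,\Delta_t(p_t^*)-(\rho D_t-1)^+\langle r,p_t^*\rangle.$$

Since $D_t$ is independent of $p_t^*$, it follows that

$$\sum_t\mathbb E\{\Delta_t(g_t)^+\}\ge\rho\sum_t\mathbb E\{D_t\,\Delta_t(p_t^*)\}-\rho\,e^{-1/\rho}\,\mathsf{opt}. \tag{3}$$

Both lemmas use an inequality of Dubins and Schwarz (1988). If a martingale $M$ starts at zero and has final value $M_{\rm end}$, then

$$\mathbb E\{\max_t M_t\}\le\sqrt{\mathbb E\{M_{\rm end}^2\}}. \tag{4}$$

To see this, note that $Z_t=\max_{k\le t}M_k-M_t$ satisfies $Z_{t+1}=(Z_t-(M_{t+1}-M_t))^+$. Hence $\mathbb E\{Z_t^2\}\le\mathbb E\{M_t^2\}$ by induction.

**Lemma 3.2 (Cost of Overriding).** *For every unit,*

$$\sum_t\mathbb E\{D_tA_t\}\,h_t\,q_t\le xe^{-x}+\mathsf{Out}+6s+\sqrt{2es}.$$

*Proof.* Telescoping $e^{-u_t}h_t$ and using $1-(1-q)e^q\ge q^2/2$, we get

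$$s=\sum_t e^{-u_t}h_t\,\big(1-(1-q_t)e^{q_t}\big)\ge\frac1{2e}\sum_t h_t\,q_t^2.$$

The sequence $A_t$ consists of ones followed by zeros. Thus $\sum_t(D_t-1)A_th_tq_t$ is at most the maximum of the martingale $\sum_{k\le t}(D_k-1)h_kq_k$. By (4), its mean is at most $\sqrt{2es}$.

Let $b_t=\prod_{k<t}(1-q_k)$. From $\mathbb E\{A_{t+1}\}\le(1-q_t)\,\mathbb E\{A_t\}+\mathbb E\{J_tA_tq_t\}$, we obtain $\mathbb E\{A_t\}\le b_t+\mathsf{Out}$. Also, $b_th_tq_t=h_0q_t+b_th_tq_t^2$. Hence $\sum_t\mathbb E\{A_t\}h_tq_t\le xe^{-x}+2es+\mathsf{Out}$. Adding the two bounds gives the result. ∎

The term $V$ in the next lemma is the source of our gain.

**Lemma 3.3 (Benefit of Overriding).** *For every unit,*

$$\sum_t\mathbb E\{D_t\,p_t^*A_t\}\,h_t\ge\frac Ve+e^{-x}-(1-y)(1-xe^{-x})-2\,\mathsf{In}-2s-\sqrt{8s/e}.$$

*Proof.* Rerun both policies with the threshold of this unit set to infinity and all other thresholds unchanged. Let $X_t$ and $S_t$ be its exposures before period $t$ in the reruns of our policy and the optimal policy. If a rerun gives the unit speed one, then we set its exposure to infinity and end the period without a sale.

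The reruns are independent of the true threshold $\xi$. Moreover, $A_t=\mathbf 1(\xi>X_t)$ and $D_tp_t^*=\int_{S_t}^{S_{t+1}}\mathbf 1(\xi>v)\,dv$. Let $N=\min_{t\le T+1}h_{t-1}e^{-X_t}$, so that $N\le h_0\le h_te^{-u_t}$. Set $u(v)=u_t$ for $v\in(S_t,S_{t+1}]$ and $u(v)=x$ for $v>S_{T+1}$. Conditional on the reruns, the mean of $\sum_t D_tp_t^*A_th_t$ is

$$\sum_t\int_{S_t}^{S_{t+1}}h_t\min\{e^{-X_t},e^{-v}\}\,dv\ \ge\ N\,I,\qquad\text{where } I=\int_0^{S_{T+1}}\min\{1,e^{u(v)-v}\}\,dv.$$

Since $I\le 1+x\le 2$, we have

$$N\,I\ge e^{-x}I-2s-(1+x)(h_0-N). \tag{5}$$

We first bound $I$. Extended to $(0,\infty)$, the integral is the conditional mean length of the set $\{v>0: v-u(v)\le\xi\}$. Because $u$ is nondecreasing, this set contains $(0,\xi+u(\xi)]$. The extension adds at most $e^{x-S_{T+1}}$, whose mean is $e^x(1-y)$. Noting that $\mathbb E\{u(\xi)\}=V+x(1-y)$, we get

$$\mathbb E\{I\}\ge 1+V-(1-y)(e^x-x). \tag{6}$$

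Next, we bound $h_0-N$, working in the rerun of our policy. Let $\zeta_t$ be the factor by which $e^{-X_t}$ shrinks in period $t$. If the unit has speed $p$, then the length of the period is exponential with rate $1-p$. Thus $\zeta_t$ has conditional mean $1-p$ and second moment $(1-p)/(1+p)\le e^{-2p}$. Define

$$M_t=h_{t-1}\prod_{k<t:\,J_k=0}\zeta_k\prod_{k<t:\,J_k=1}(1-q_k),\qquad \Pi_t=\prod_{k<t:\,J_k=1}\zeta_k.$$

Then $M$ is a martingale that starts at $h_0$, and its final variance is at most $e^{-2x}-h_0^2\le 2e^{-x}s$. Since $h_{t-1}e^{-X_t}\ge M_t\Pi_t$, letting $M_{\min}=\min_tM_t$, we have

$$h_0-N\le(h_0-M_{\min})+M_{\min}(1-\Pi_{T+1})\le(h_0-M_{\min})+\sum_tJ_t\,h_t\,e^{-X_t}(1-\zeta_t).$$

The rerun agrees with the true run up to period $t$ on the event $A_t=1$, which has conditional probability $e^{-X_t}$. Hence the last sum has mean $\mathsf{In}$. By (4), we get $\mathbb E\{h_0-N\}\le\sqrt{2e^{-x}s}+\mathsf{In}$. The result follows from (5), (6) and $(1+x)^2e^{-x}\le 4/e$. ∎

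*Proof of Theorem 3.1.* Let $\rho'=\rho(1-2\rho)=0.0098$. We substitute the two lemmas and the bound $\sum_t\mathbb E\{D_tA_t\}q_t\le x$ into (2) and (3). The terms $\mathsf{In}$ and $\mathsf{Out}$ end up with nonnegative coefficients. The terms involving $s$ total at least

$$0.92\,s-0.0405\sqrt s\ \ge\ -\min\{0.00045,\ 0.03\,x\}.$$

The coefficient of $V$ is $\rho'/e\ge 2\gamma$. Since $\sum_{k<t}(q_k\bar p_t-\bar p_kq_t)\le 2V-xy$, using (1) with $p=\bar p$ gives $2\gamma\sum_i r_iV_i\ge\sum_i r_i\{\gamma x_iy_i-\frac58(x_i-y_i)\}$. Therefore,

$$\mathsf{rev}\ge\sum_i r_i\big(F(x_i,y_i)-\min\{0.00045,\,0.03\,x_i\}\big)-\rho\,e^{-1/\rho}\,\mathsf{opt},$$

where

$$F(x,y)=1-e^{-x}+\gamma xy-\tfrac58(x-y)+\rho'\big[e^{-x}-(1-y)(1-xe^{-x})\big]-\rho xe^{-x}-\rho^2x.$$

We claim that $F(x,y)-\min\{0.00045,0.03x\}\ge 0.6332\,y$, which proves the theorem. Both sides are affine in $y$, so we check the two endpoints.

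The function $F(x,1)$ is concave, with $F(0,1)=0.6348$ and $F(1,1)>0.6337$. Thus the claim holds at $y=1$.

At $y=0$, we have $F(x,0)\ge 0.9902\,(1-e^{-x})-0.6253\,x$. The right side is concave, vanishes at zero, exceeds $0.03$ at $x=0.1$, and exceeds $0.0006$ at $x=1$. It is therefore at least $0.03x$ on $[0,0.1]$ and at least $0.00045$ on $[0.1,1]$. ∎

## 4. A Layered Policy for Poisson Arrivals

Let $\nu=\max\{|p|:p\in\mathcal P_t,\ t\le T\}$ be the largest probability of a sale in one period. When customers arrive according to Poisson processes, we can make $\nu$ as small as we wish by shortening the periods. We assume $\nu\le 1/2$, and all constants in $O(\cdot)$ are absolute.

Fix a number of layers $K\ge 2$. Set $\epsilon=1/K$ and $\tau_k=k/K$. Starting from $\mu_K=1$ and $\eta_K=0$, define coefficients backward by

$$\mu_k-\mu_{k-1}=\epsilon\big[(1+\tau_{k-1})\,\mu_k-\tfrac12\eta_k\big],\qquad \eta_k-\eta_{k-1}=\epsilon\big[(1-\tfrac12\tau_{k-1})\,\eta_k-\mu_k\big]. \tag{7}$$

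By induction, $\mu_k,\eta_k\ge 0$ and $\mu_k+\eta_k\le 1$. Layer $k$ uses the balancing function

$$w_k(Y)=e^{-\epsilon Y}\big(\mu_k+\eta_k(1-Y)^+\big).$$

**Virtual System:** In period $t$, each layer $k$ picks $p_t^k\in\mathcal P_t$. For each unit, it then generates an independent Poisson number of virtual demands with mean $\epsilon\,p_{it}^k$.

Let $Y_{it}^k=\sum_{s<t}p_{is}^k$ be the load that layer $k$ has placed on unit $i$. Let $H_{it}^k$ be the probability that layers $1,\dots,k-1$ generate no demand for unit $i$ over the *entire* horizon, given their history before period $t$. Layer $k$ computes an estimate $\widehat H_{it}^k$ from $(UTK)^2$ independent simulations of the earlier layers, where $U$ is the number of units. It then picks

$$p_t^k\in\arg\max_{p\in\mathcal P_t}\ \sum_i r_i\,\widehat H_{it}^k\,w_k(Y_{it}^k)\,p_i. \tag{8}$$

A layer never observes its own demands or the later layers.

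**Layered Policy:** Let $z_t=\epsilon\sum_kp_t^k\in\mathcal P_t$. For each unit with no virtual demand so far, implement the purchase probability $z_{it}e^{-|z_t|}$, and use zero for the other units. This is the probability that the period has exactly one virtual demand and that it is for unit $i$. If unit $i$ sells, then draw the virtual demands conditional on this event. If nothing sells, then draw them conditional on none of these events occurring.

The virtual system has the intended law, and a unit with no virtual demand is always in stock.

**Theorem 4.1 (Poisson Arrivals).** *For fixed $K$, the layered policy runs in polynomial time. It earns at least $(\alpha-O(\nu+1/K))\,\mathsf{opt}$, where*

$$\alpha=1-e^{-3/4}\Big(1-\frac1{2!}+\frac{1\cdot4}{4!}-\frac{1\cdot4\cdot7}{6!}+\frac{1\cdot4\cdot7\cdot10}{8!}-\cdots\Big)\approx 0.7006.$$

*In particular, there is a constant $\nu_0>0$ such that a polynomial-time policy earns $0.7\,\mathsf{opt}$ whenever $\nu\le\nu_0$.*

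**Proof of Theorem 4.1:** We couple the virtual system with a copy of the optimal policy, which we call the *shadow*. The optimality of (8) against the decisions of the shadow gives one inequality for each layer. A deterministic lemma then adds up these inequalities, one unit at a time.

*Replaying Demands to the Optimal Policy.* We view the demands of layer $k$ for unit $i$ in period $t$ as the points of a rate-one Poisson process on a *segment* of length $\epsilon\,p_{it}^k$. At the end of the period, this segment joins a queue for unit $i$.

When the optimal policy would pick $p_t^*$, the shadow requests a length $\ell_{it}=-p_{it}^*\ln(1-|p_t^*|)/|p_t^*|$ for each unit, with $\ell_t=0$ if $p_t^*=0$. If it receives any points, then it picks one uniformly and records a sale of that unit. With independent Poisson segments, it records unit $i$ with probability $p_{it}^*$. Note that $(1-\nu)\,\ell_t\le p_t^*$, so $(1-\nu)\,\ell_t\in\mathcal P_t$.

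We serve each request from the unused parts of the queued segments, *lowest layer first* and oldest first within a layer. When the queue runs out, we supply a fresh independent segment. Let $\mathbb E_i$ denote expectation when the construction is altered so that all segments of unit $i$, fresh or not, contain no points.

For a fixed unit, dropping its index, define

$$X_t^k=\epsilon\sum_{l\le k}Y_t^l,\quad a_k=e^{-X_{T+1}^k},\quad L_t=\sum_{s\le t}\ell_s,\quad \theta=e^{-L_T},\quad R_t^k=\max_{s\le t}\,(L_s-X_s^k)^+,$$

with $R_0^k=0$, along with

$$B_k=a_{k-1}\sum_t w_k(Y_t^k)\,p_t^k,\qquad C_k=a_{k-1}\sum_t w_k(Y_t^k)\,\ell_t\,e^{-R_{t-1}^{k-1}}.$$

Inside $\mathbb E_i$, these quantities refer to unit $i$.

**Lemma 4.2 (Comparison with the Shadow).** *We have $\sum_i r_i\,\mathbb E_i\{1-\theta\}\ge\mathsf{opt}$. Furthermore, for every layer $k$,*

$$\sum_i r_i\,\mathbb E_i\{B_k\}\ge(1-\nu)\sum_i r_i\,\mathbb E_i\{C_k\}-\epsilon\,\mathsf{opt}.$$

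*Proof.* Let *system $k$* be the variant in which only layers $1,\dots,k$ feed the queues, so our construction is system $K$. In system $k$, condition on the whole history of layers $1,\dots,k-1$ and on all decisions of layer $k$. These decisions ignore the demands of layer $k$, so its segments are still independent Poisson segments. The shadow reads each part of them at most once, so we may replace them by fresh segments.

Thus the joint law of the first $k-1$ layers, the decisions of layer $k$ and the history of the shadow is the same in systems $k$ and $k-1$. By backward induction, it is the same in systems $K$ and $k-1$. The same argument applies under $\mathbb E_i$.

In system $0$, the shadow is an exact run of the optimal policy. A segment of length $\ell$ is empty with probability $e^{-\ell}$. Multiplying these probabilities over the periods, the shadow sees no point of unit $i$ with probability $\mathbb E_i\{\theta\}$. A sale requires a point, so the first claim follows.

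For the second claim, we work in system $k-1$ and compare $p_t^k$ with $(1-\nu)\ell_t$ in (8). The estimate $\widehat H_{it}^k$ is conditionally unbiased, with mean absolute error at most $1/(UTK)$. Also, $w_k\le 1$, and $r_ip_i\le\mathsf{opt}$ for every $p\in\mathcal P_t$. Hence

$$\sum_{i,t}r_i\,\mathbb E\{H_{it}^k\,w_k(Y_{it}^k)\,p_{it}^k\}\ge(1-\nu)\sum_{i,t}r_i\,\mathbb E\{H_{it}^k\,w_k(Y_{it}^k)\,\ell_{it}\}-\epsilon\,\mathsf{opt}.$$

Given their own past, the future of layers $1,\dots,k-1$ is independent of $Y_t^k$, $p_t^k$ and $\ell_t$. We can therefore replace $H_{it}^k$ by the indicator that these layers never demand unit $i$. Multiplying the probabilities of empty segments, the left side becomes $\sum_i r_i\,\mathbb E_i\{B_k\}$.

On the right side, we restrict further to the event that the fresh segments of unit $i$ before period $t$ are empty. The total fresh length after period $t$ is the larger of its previous value and $L_t-X_t^{k-1}$, so it equals $R_t^{k-1}$. The sum on the right side is therefore at least $\sum_i r_i\,\mathbb E_i\{C_k\}$. ∎

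**Lemma 4.3 (Pathwise Inequality).** *For any numbers $p_t^k\in[0,\nu]$ and $\ell_t\ge 0$, we have $\epsilon\sum_kB_k=O(1-a_K)$ and*

$$\big(1+O(\epsilon+\nu)\big)(1-a_K)+\epsilon\sum_k(C_k-B_k)\ge(1-\mu_0)(1-\theta).$$

*Proof.* For $v\in(L_{t-1},L_t]$, set $Y^k(v)=Y_t^k$ and $X^k(v)=X_t^k$. For $v>L_T$, use $t=T+1$. Let $\xi$ be exponential with mean one; expectations in this proof are over $\xi$ only. Define

$$\sigma_k=\min\{v>0: v-X^k(v)\ge\xi\}.$$

The function $v-X^k(v)$ is left-continuous, has slope one and jumps only downward. We draw three consequences.

First, $\sigma_k=\xi+X^k(\sigma_k)$ and $\sigma_k\ge\sigma_{k-1}$. Hence $\sigma_k\ge\sigma_{k-1}+\epsilon\,Y^k(\sigma_{k-1})$. Setting $b_k=\mathbb E\{(1-Y^k(\sigma_{k-1}))^+\}$ and $d_k=\epsilon\sum_{l\le k}b_l\in[0,\tau_k]$, we get

$$\mathbb E\{\sigma_k\}\ge 1+\tau_k-d_k. \tag{9}$$

Second, $\mathbb P\{\sigma_k>v\}=\exp(-\sup_{v'\le v}(v'-X^k(v'))^+)$. This probability is at most $e^{-R_{t-1}^k}$ for $v>L_{t-1}$. The exponent is 1-Lipschitz, so $\sigma_k$ has a density that is at most $\mathbb P\{\sigma_k>v\}$.

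Third, $\sigma_k\le\xi+X_{T+1}^k$. Hence $\mathbb P\{\sigma_k>L_T\}$ and $\mathbb E\{(\sigma_k-L_T)^+\}$ are both at most $\theta/a_k$.

Now fix a layer $k$. Abbreviate $\mu=\mu_k$, $\eta=\eta_k$, $\tau=\tau_{k-1}$, $d=d_{k-1}$ and $\sigma=\sigma_{k-1}$. Let $y=Y_{T+1}^k$ and $\pi=\mathbb P\{\sigma>L_T\}$. We have

$$C_k\stackrel{(a)}{\ge}a_k\,\mathbb E\Big\{\int_0^{\min\{\sigma,L_T\}}\big(\mu+\eta\,(1-Y^k(v))^+\big)\,dv\Big\}\stackrel{(b)}{\ge}a_k\big[\mu(1+\tau-d)+\eta\,b_k-\eta\,\pi\,(1-y)^+\big]-\mu\,\theta. \tag{10}$$

Step $(a)$ uses the bound on the survival probability and $a_{k-1}e^{-\epsilon Y_t^k}\ge a_k$. In step $(b)$, the term with $\mu$ uses (9) and the third consequence. The term with $\eta$ uses the bound on the density, by which its expected integral is at least $\mathbb E\{(1-Y^k(\sigma))^+\,\mathbf 1(\sigma\le L_T)\}$.

To bound $B_k$, let $\delta_k=a_{k-1}-a_k=a_{k-1}\int_0^y\epsilon\,e^{-\epsilon Y}dY$. The load moves in steps of at most $\nu$, so

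$$\epsilon B_k\le a_{k-1}\int_0^y\epsilon\,e^{-\epsilon Y}\big(\mu+\eta(1-Y)^++O(\nu)\big)\,dY.$$

Thus $\epsilon B_k=O(\delta_k)$, which gives the first claim. Define $G_k=\mu_k+\eta_kd_k$ and $I=\int_0^y(1-d-Y)^+dY$. Using $(1-Y)^+\le d+(1-d-Y)^+$ and $\mu+\eta d=G_{k-1}+O(\epsilon)$, we obtain

$$\epsilon B_k\le\big(G_{k-1}+O(\epsilon+\nu)\big)\,\delta_k+\epsilon\,\eta\,a_k\,I. \tag{11}$$

Since $I\le\frac12(1-d)^2$ and $I+(1-y)^+\le 1$, we have $I+\pi(1-y)^+\le\frac12(1-\pi)(1-d)^2+\pi$. Combining (10) and (11) yields

$$\epsilon(C_k-B_k)\ge\epsilon\,a_k\,Q-\epsilon\,\mu\,\theta-\big(G_{k-1}+O(\epsilon+\nu)\big)\,\delta_k,$$

where $Q=\mu(1+\tau-d)+\eta\,[\,b_k-\frac12(1-\pi)(1-d)^2-\pi\,]$. By (7),

$$\frac{G_k-G_{k-1}}{\epsilon}=\mu(1+\tau-d)+\eta\big[b_k-\tfrac12+d\,(1-\tfrac12\tau)\big].$$

Let $\kappa=\eta\,(\frac12+\tau-\frac12\tau^2)$. Because $0\le d\le\tau$, we get

$$Q-\frac{G_k-G_{k-1}}{\epsilon}=\eta\Big[(1-\pi)\,\frac{d\,(\tau-d)}2-\pi\Big(\frac12+d\,\big(1-\tfrac12\tau\big)\Big)\Big]\ge-\pi\,\kappa.$$

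Setting $\bar G_k=\mu_k+\eta_k\tau_k$, the recursion (7) also gives $\bar G_k-\bar G_{k-1}=\epsilon(\mu+\kappa)$. Using $a_k\pi\le\theta$, we conclude that

$$\epsilon(C_k-B_k)\ge a_kG_k-a_{k-1}G_{k-1}-\theta\,(\bar G_k-\bar G_{k-1})-O(\epsilon+\nu)\,\delta_k.$$

The result follows by adding over $k$, since $a_0=1$, $G_0=\bar G_0=\mu_0$ and $G_K=\bar G_K=1$. ∎

*Proof of Theorem 4.1.* One decision of a layer requires polynomially many decisions of the earlier layers, so the running time is polynomial for fixed $K$.

Let $\mathsf{vir}=\sum_i r_i\,\mathbb E_i\{1-a_K\}$, which is the expected revenue of the units that receive a virtual demand. A unit with no earlier demand receives one in period $t$ with probability at most $z_{it}$, and it sells with probability at least $e^{-\nu}z_{it}$. The policy therefore earns at least $e^{-\nu}\,\mathsf{vir}$.

By Lemma 4.2 and the first claim of Lemma 4.3,

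$$\epsilon\sum_k\sum_i r_i\,\mathbb E_i\{C_k-B_k\}\le O(\nu)\,\mathsf{vir}+2\epsilon\,\mathsf{opt}.$$

The second claim of Lemma 4.3 then gives $\mathsf{vir}\ge(1-\mu_0-O(\epsilon+\nu))\,\mathsf{opt}$.

It remains to evaluate $\mu_0$. The recursion (7) is an Euler scheme for the linear system

$$\mu'=(1+\tau)\,\mu-\tfrac12\eta,\qquad \eta'=(1-\tfrac12\tau)\,\eta-\mu,\qquad \mu(1)=1,\quad\eta(1)=0,$$

so $\mu_0=\mu(0)+O(\epsilon)$. Let $f$ solve $f''=\frac12f-\frac32\tau f'$ with $f(0)=0$ and $f'(0)=1$. Differentiation shows that $Z=f'\mu+\frac12f\eta$ satisfies $Z'=(1-\frac12\tau)Z$. Hence $\mu(0)=e^{-3/4}f'(1)$.

Since $f^{(j+2)}(0)=\frac12(1-3j)f^{(j)}(0)$, the value $f'(1)$ is the alternating series in the theorem. Its first five terms bound it from above by $0.6348$. As $e^{-3/4}<0.4724$, we get $\alpha=1-\mu(0)>0.7$. ∎

## 5. A Limit on Polynomial-Time Policies

We now show that a constant loss is unavoidable, even in the regime of Section 4.

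**Theorem 5.1 (Hardness).** *For every $\varepsilon>0$, it is NP-hard to distinguish $\mathsf{opt}\ge(1-\varepsilon)\,n$ from $\mathsf{opt}\le(1-e^{1-e}+\varepsilon)\,n$. This holds with one customer type, $r_i=c_i=1$, $\nu\le\varepsilon$, and a static problem that is solvable in polynomial time.*

We could separate the two cases by simulating any polynomial-time policy with a constant guarantee above $1-e^{1-e}$. No such policy exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Proof of Theorem 5.1:** We use the multi-prover system of Feige (1998, Section 2.3) in the following form. An instance is a regular hypergraph with parts $V_0,\dots,V_{K-1}$, where every edge has one vertex in each part. For every edge $E$ and $v\in E$, there is a map $\pi_{E,v}$ from a set of labels to a set of colors. For every $K\ge 2$ and $\gamma>0$, with label and color sets of constant size, it is NP-hard to distinguish two cases.

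- In a *yes* instance, some labeling gives all vertices of each edge the same color.
- In a *no* instance, under every labeling, at most a $\gamma$ fraction of the edges have two vertices of the same color.

*Construction.* Fix a small $\delta$ with $1/\delta$ an integer. Choose $L$ with $(1+\delta)^{-L}\le\delta$, and set $K=L/\delta$ and $\gamma=\delta^5/K^2$. With indices modulo $K$, let $\theta_j=(1+\delta)^{-j}$ for $0\le j<L$ and $\theta_j=0$ otherwise. Choose a constant $N\ge\delta^{-2}$ so that every $N\theta_j$ is an integer.

For each edge $E$ and each function $g$ from the colors to $\{0,\dots,K-1\}$, create a *group* $(E,g)$ of $N$ products. A *template* is a vertex $v\in V_k$ together with a label $\sigma$. For each $E\ni v$, it allows at most a fraction $\theta_{k-g(\pi_{E,v}(\sigma))}$ of group $(E,g)$ to be offered. It allows nothing from the other groups.

Let $n$ be the number of products, and set $T=n\sum_k|V_k|$. If an assortment fits some template, then each offered product is bought with probability $\beta=\delta/n$. Otherwise, nothing is bought. This choice model is substitutable, and $\nu\le\delta$. We solve the static problem by trying every template and taking the best products in each group.

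*Fluid Approximation.* Every run of a policy uses a sequence of templates. For a fixed group, let $\kappa_t$ be the fraction allowed in period $t$. Define the *fluid inventory* of the group by $a_1=1$ and $a_{t+1}=a_t-\beta\min\{a_t,\kappa_t\}$. This update is nondecreasing and nonexpansive in $a_t$.

Let $\widehat a_t$ be the actual unsold fraction. Let $M_t$ be the martingale formed by the fraction sold before period $t$ minus its compensator, and set $M^*=\max_t|M_t|$. The final variance of $M$ is at most $1/N$, so Doob's inequality gives $\mathbb E\{M^*\}\le 2\delta$. By induction, $\widehat a_t+M_t+M^*\ge a_t$. If the policy always offers as many unsold products as its template allows, then also $\widehat a_t+M_t-M^*\le a_t$. Thus $\mathsf{opt}/n$ is within $4\delta$ of the largest fraction that a fixed sequence of templates sells in the fluid model.

*Yes Instances.* Go through $V_0,\dots,V_{K-1}$ in order, using each vertex with its label for $n$ periods. Consider a group $(E,g)$, where $c$ is the common color of $E$ and $g(c)\le K-L$. It receives the allowances $\theta_0,\dots,\theta_{L-1}$ in this order. Since $(1-\beta)^n\le 1/(1+\delta)$, its fluid inventory is at most $\theta_j$ when allowance $\theta_j$ starts, and it ends at most $\delta$. At least a $1-\delta$ fraction of the groups are of this kind, so $\mathsf{opt}\ge(1-6\delta)\,n$.

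*No Instances.* Fix a sequence of templates. Let $n_{E,k,c}$ count the periods that use the vertex of $E$ in $V_k$ with a label of color $c$ on $E$. Set $\tau_E=\sum_{k,c}n_{E,k,c}/(Kn)$. By regularity, $\tau_E$ averages to one over the edges. Call $E$ *good* if $\tau_E\le 1/\delta$ and, for every color $c$, at most one $k$ has $n_{E,k,c}>\delta n$.

We claim that all but a $2\delta$ fraction of the edges are good. By Markov's inequality, at most a $\delta$ fraction have $\tau_E>1/\delta$. Next, label the vertices independently at random. A vertex used in at most $Kn/\delta$ periods receives each label with probability at least $\delta/(Kn)$ times the number of uses of that template. If an edge has $\tau_E\le 1/\delta$ but is not good, then two of its vertices get the same color with probability at least $\delta^4/K^2$. Such edges form at most a fraction $\gamma K^2/\delta^4=\delta$, which proves the claim.

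Fix a good edge $E$. At a given time, let $a_g$ be the fluid inventory of group $(E,g)$, and let $\bar a$ be its average over $g$. Let $a_g^c$ be the fluid inventory if we skip the periods of color $c$. This quantity does not depend on $g(c)$, and

$$0\le a_g^c-a_g\le\sum_k\min\{1,\ \beta\,n_{E,k,c}\,\theta_{k-g(c)}\}.$$

Average over $g$. A term with $n_{E,k,c}>\delta n$ contributes at most $L/K=\delta$. Since $\sum_j\theta_j\le(1+\delta)/\delta$, the other terms contribute at most $2\delta$ in total. The average of $a_g^c$ is therefore at most $\bar a+3\delta$.

Define $\psi(a)=\int_0^1\min\{1,a/z\}\,dz$, which equals $a(1-\ln a)$ for $a\le 1$. This function is concave, nondecreasing, subadditive and at most one. A lower Riemann sum gives $\sum_j\min\{a,\theta_j\}\le\frac{1+\delta}{\delta}\psi(a)$. Set $h=1/(Kn)$ and $\zeta=\delta+\psi(3\delta)$. In a period of color $c$, averaging first over $g(c)$, we see that $\bar a$ drops by at most

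$$\frac\beta K\operatorname*{avg}_g\sum_j\min\{a_g^c,\theta_j\}\le h\,(1+\delta)\,\psi(\bar a+3\delta)\le h\,\big(\psi(\bar a)+\zeta\big). \tag{12}$$

The convex function $a^*(\tau)=e^{1-e^\tau}$ solves $da^*/d\tau=-\psi(a^*)$ with $a^*(0)=1$. Let $\bar a_j$ be the value of $\bar a$ after $j$ of the $\tau_E/h$ periods that involve $E$. Take the last $j_0$ with $\bar a_{j_0}\ge a^*(j_0h)$. The next drop, if there is one, is at most $h(1+\zeta)$. For $j>j_0$, inequality (12) gives

$$\bar a_j-\bar a_{j+1}\le h\,\psi(a^*(jh))+h\zeta\le a^*((j-1)h)-a^*(jh)+h\zeta.$$

Adding these bounds, the final value of $\bar a$ is at least $a^*(\tau_E)-h-\zeta\,\tau_E$.

We average over the edges and use Jensen's inequality. The unsold fraction in the fluid model is at least $a^*(1)-h-\zeta-2\delta$. Since $h\le\delta$, we get $\mathsf{opt}\le(1-e^{1-e}+\zeta+7\delta)\,n$. Taking $\delta$ small enough completes the proof. ∎

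The best polynomial-time guarantee thus lies between $0.7$ and $0.8207$ under Poisson arrivals, and between $0.633$ and $0.8207$ in general. We have not closed these gaps. Our hard instances constrain the assortments, so unconstrained random utility models may admit better guarantees.
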